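# A sharp threshold for peaking in the optimal control of single-input linear systems with distributed delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite horizon linear quadratic problem is studied for $\dot x(t)=Ax(t)+B\int x(t+\theta)\,d\mu(\theta)+Du(t)$, where the delay distribution $\mu$ is any probability measure on $[-h,0]$. The weights $Q,R$ are positive definite, and $(A+zB,D)$ is assumed stabilizable for all complex $|z|\le1$. In the mean square norm, the Bellman functional is then bounded independently of $h$ and $\mu$. We show that in the uniform norm there is a threshold, given by a number $\rho$ computed from a finite Hamiltonian matrix. If $\rho<1$ and there is one input, the integral norm of the optimal feedback kernel, the overshoot and the peak-to-peak gain are bounded over all $h$ and $\mu$. If $\rho>1$, for any number of inputs, the worst case of each grows at least as a power of $h$, and at least exponentially in the number of pointwise delays. For a scalar plant, $\rho=|B|/\sqrt{A^2+D^2Q/R}$.

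## 1 Introduction

The optimal regulator for linear time-delay systems goes back to Krasovskii [1] and to Ross and Flügge-Lotz [2]. It adds to a memoryless gain an integral over the past state. Its existence for stabilizable plants is classical [3, 4, 5], as are its frequency domain properties [6, 7]. Iterative constructions are given in [8, 9, 10].

Ortega-Martínez, Santos-Sánchez, Rodríguez-Guerrero and Mondié [11] treat distributed delays. They connect optimality with stability through upper and lower bounds for the Bellman functional in the uniform norm. Their constants contain the integral norms of a kernel $\Pi_1$ of the functional and of the closed-loop kernel, so they are available only after the Riccati equations have been solved.

This leaves a basic question. Do the plant matrices and the weights control the size of the optimal law and the peaks of its trajectories, whatever the distribution of the delay?

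The closest results that we know concern Banach algebras. Inversion in the Wiener algebra need not be controlled by the norm and the minimum modulus [12]. Spectral factorization is continuous but unbounded there [13, 14], and Riccati equations over a non-symmetric algebra may have no solution in it [15]. These results do not say which plants are affected.

We answer the question for single-input plants with one distributed term, under the stabilizability assumption (S) below. The optimal loop has a uniformly bounded peak-to-peak gain if and only if

$$\mathcal H(z,w)=\begin{pmatrix}A+zB&-DR^{-1}D^T\\-Q&-A^T-wB^T\end{pmatrix}$$

has no imaginary eigenvalue for $|z|\le1$, $|w|\le1$. The frequency response of the problem involves only $w=\bar z$, where such eigenvalues never occur. The criterion requires *independent* $z$ and $w$.

Beyond the threshold we prove power growth in $h$, for any number of inputs. It is caused by optimality, since the same plants admit controls with uniformly bounded peaks. The same threshold governs steady-state optimal tracking, again for any number of inputs.

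The underlying mechanism is the Wiener–Pitt phenomenon and the asymmetry of the measure algebra [16, 17]. Our Lemma 4 is a finite, quantitative relative of the theorem that only entire functions operate on that algebra [18]. Lemma 6 is the step that carries the obstruction to the feedback kernel itself.

Section 2 states the results. Section 3 proves the upper bounds, and Section 4 the lower bounds and two corollaries. An example and conclusions follow.

We write $\|\varphi\|_h=\sup_{[-h,0]}\|\varphi(\theta)\|$ for piecewise continuous $\varphi$, and $\|\varphi\|_M^2=\|\varphi(0)\|^2+\int_{-h}^0\|\varphi\|^2$ on $\mathbb R^n\times L^2$. A hat denotes the Laplace transform. For objects on $[-h,0]$ it means $\hat\mu(s)=\int e^{s\theta}d\mu(\theta)$. The open unit disc is $\mathbb D$, and $*$ is the adjoint. Quadratic forms are extended to complex data as Hermitian forms. The positive constants $c,C$ may change from line to line and **never depend on $h$, $\mu$ or the integer $m$**.

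## 2 Preliminaries and Problem Statement

Let $\mathcal P_h$ be the set of Borel probability measures on $[-h,0]$. For $\mu\in\mathcal P_h$, consider

$$\dot x(t)=Ax(t)+B\int_{[-h,0]}x(t+\theta)\,d\mu(\theta)+Du(t),\qquad x_0=\varphi, \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{n\times r}$, and the index

$$J=\int_0^\infty\big(x^TQx+u^TRu\big)\,dt,\qquad Q>0,\quad R>0 .$$

A unit mass at $-h$ gives a pointwise delay. A continuous density $k$ gives the distributed term of [11] with $E(\theta)=k(\theta)B$. Throughout we assume pointwise stabilizability (cf. [19]):

$$\operatorname{rank}\,[\,sI-A-zB,\ D\,]=n\qquad\text{for }\operatorname{Re}s\ge0,\ |z|\le1. \tag{S}$$

Put $\Delta(s)=sI-A-\hat\mu(s)B$. By (S), the following known result applies to every $\mu$.

**Theorem 1** ([3, 4, 5]). *Let $[\Delta(s),D]$ have rank $n$ for $\operatorname{Re}s\ge0$. The minimum of $J$ over $u\in L^2$ is a bounded quadratic form on $\mathbb R^n\times L^2$,*

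$$V(\varphi)=\varphi^T(0)\Pi_0\varphi(0)+2\varphi^T(0)\int_{-h}^0\Pi_1(\theta)\varphi(\theta)\,d\theta+\langle\Pi_2\varphi,\varphi\rangle_{L^2}.$$

*The unique optimal pair $(x^\circ,u^\circ)$ is generated by the exponentially stabilizing law*

$$u^\circ(x_t)=\Gamma_0x(t)+\int_{-h}^0\Gamma_1(\theta)x(t+\theta)\,d\theta,\qquad \Gamma_j=-R^{-1}D^T\Pi_j .$$

*Along every smooth solution of (1),*

$$\tfrac{d}{dt}V(x_t)+x^TQx+u^TRu=(u-u^\circ(x_t))^TR\,(u-u^\circ(x_t)). \tag{2}$$

Write $\Gamma(s)=\Gamma_0+\hat\Gamma_1(s)$ and $\Delta_c=\Delta-D\Gamma$. The closed-loop fundamental matrix $K$ satisfies $\hat K=\Delta_c^{-1}$. We study

$$\gamma_1=\int_{-h}^0\|\Pi_1\|,\qquad \gamma_2=\int_{-h}^0\|\Gamma_1\|,\qquad \gamma_3=\sup_{t\ge0,\ \|\varphi\|_h\le1}\|x^\circ(t,\varphi)\|,\qquad \gamma_4=\int_0^\infty\|K\| .$$

The first is the constant $X_1$ of [11]. The second measures the control amplitude demanded by a bounded history, and the third is the overshoot. The fourth is, up to a factor depending on $n$, the peak-to-peak gain from an additive disturbance in (1) to the state.

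By (S), $\mathcal H(0,0)$ has no imaginary eigenvalue.

**Definition 1.** Let

$$M_\omega(z,w)=\big(i\omega I-\mathcal H(0,0)\big)^{-1}\operatorname{diag}(zB,\,-wB^T).$$

The number $\rho$ is the maximum of the spectral radius of $M_\omega(\eta,\bar\eta)$ over $\omega\in\mathbb R$ and $|\eta|=1$.

The maximum exists because $M_\omega\to0$ as $|\omega|\to\infty$. Multiplying $B$ by $b>0$ multiplies $\rho$ by $b$.

**Theorem 2.** *Assume (S).*

*a) If $\rho<1$ and $r=1$, then $\gamma_1,\dots,\gamma_4\le C$ for all $h$ and all $\mu\in\mathcal P_h$.*

*b) Let $\rho>1$, with $r$ arbitrary. For every large $m$ there is a distribution $\mu$, consisting of at most $2m$ atoms in $[-e^{Cm},0]$, for which $\gamma_1,\dots,\gamma_4\ge e^{cm}$. The same bounds hold for a distribution with a continuous density on that interval. Moreover, there is $\alpha>0$ such that, for all large $h$,*

$$h^\alpha\le\sup_{\mu\in\mathcal P_h}\gamma_j\le C\sqrt h,\qquad j=1,\dots,4 .$$

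*c) If $\rho=1$, with $r$ arbitrary, then $\gamma_4$ is unbounded as $h$ and $\mu$ vary.*

*In particular, for $r=1$, the gain $\gamma_4$ is bounded over all delay distributions if and only if $\rho<1$.*

The proof occupies Sections 3 and 4. No threshold appears in the mean square norm.

**Proposition 1.** *Under (S), for all $r$, $h$ and $\mu\in\mathcal P_h$,*

$$V(\varphi)\le C\|\varphi\|_M^2,\qquad \sup_{t\ge0}\|x^\circ(t)\|\le C\|\varphi\|_M,\qquad \|\Pi_0\|+\|\Pi_1\|_{L^2}\le C,$$

$$\int_t^\infty\|K\|\le C\sqrt{1+h}\;e^{-ct/(1+h)},\qquad t\ge0. \tag{3}$$

*Consequently $\gamma_1,\dots,\gamma_4\le C\sqrt{1+h}$.*

**Problem Statement.** We have to estimate the solution of the Riccati equations in $L^1$, from above and from below, without solving them.

The tool is the Banach algebra $\mathcal W$ of transforms $\psi(i\omega)=\int e^{-i\omega t}d\lambda(t)$ of complex measures on $\mathbb R$, normed by the total variation of $\lambda$. It contains the proper rational functions without imaginary poles. Complex conjugation is an isometry, and $\|\hat\mu\|_{\mathcal W}=1$.

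Measures on $[0,\infty)$ give a subalgebra $\mathcal W_+$. Its elements extend to $\operatorname{Re}s\ge0$, and

$$\|\psi(\sigma+\cdot)\|_{\mathcal W}\le\|\psi\|_{\mathcal W},\qquad \sigma\ge0. \tag{4}$$

Matrices are treated entrywise.

## 3 Main results

Let $\mathcal G=[\Delta,\,-D]$ and $\Sigma=\operatorname{diag}(Q,R)$. A pair $y=(x,u)\in L^2(0,\infty)$ solves (1) if and only if

$$\mathcal G\hat y=\varphi(0)+\hat f_\varphi,\qquad f_\varphi(t)=B\int_{[-h,-t)}\varphi(t+\theta)\,d\mu(\theta). \tag{5}$$

Minkowski's inequality gives $\|f_\varphi\|_{L^q}\le\|B\|\,\|\varphi\|_{L^q}$ for $q=2,\infty$.

**Lemma 1.** *There is a matrix $Z$ over $\mathcal W_+$ with $\mathcal GZ=(s+1)I$ and $\|Z\|_{\mathcal W}\le C$.*

*Proof.* Consider the Banach algebra of series $\sum_{k\ge0}a_k(s)z^k$ with $\sum\|a_k\|_{\mathcal W}<\infty$, where each $a_k$ is a constant plus the transform of a function in $L^1(0,\infty)$. Its characters are the evaluations at $|z|\le1$ and at $\operatorname{Re}s\ge0$ or $s=\infty$.

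The maximal minors of $(s+1)^{-1}[sI-A-zB,\,-D]$ have no common zero there. This follows from (S) for finite $s$, and at infinity the matrix equals $[I,0]$. By Gelfand's theorem the minors generate the unit ideal, so Cramer's rule yields a right inverse over the algebra. The substitution $z=\hat\mu(s)$ is a contractive homomorphism into $\mathcal W_+$. $\square$

Taking real parts of the measures, we may assume that they are real. The matrix $Y_0=Z/(s+1)$ is a right inverse of $\mathcal G$. It is the transform of a function whose $L^1$, $L^2$ and $L^\infty$ norms are at most $C$.

**Remark 1.** The pair $\hat y=Y_0(\varphi(0)+\hat f_\varphi)$ satisfies $\|y\|_{L^\infty}\le C\|\varphi\|_h$. Applying $Y_0$ to an additive disturbance gives a causal control with peak-to-peak gain at most $C$. Thus the growth in Theorem 2 b) is not imposed by the plant.

*Proof of Proposition 1.* The pair in Remark 1 has cost at most $C\|\varphi\|_M^2$. This bounds $V$, and therefore its blocks $\Pi_0$ and $\Pi_1$. By (1), the $L^2$ norms of $x^\circ$, $u^\circ$ and $\dot x^\circ$ are at most $C\|\varphi\|_M$. The bound on $x^\circ$ follows from $\|x^\circ(t)\|^2\le2\|x^\circ\|_{L^2}\|\dot x^\circ\|_{L^2}$.

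The function $v(t)=V(x_t^\circ)$ is the cost remaining after time $t$. For $t\ge1+h$,

$$v(t)\le\int_{t-1}^tv\le C\int_{t-1-h}^t\|x^\circ\|^2\le C\big(v(t-1-h)-v(t)\big).$$

Hence $v(t)\le Ce^{-ct/(1+h)}v(0)$. Apply this to the columns of $K$, and use the Cauchy–Schwarz inequality on successive intervals of length $1+h$, to obtain (3). $\square$

Define the polynomial

$$\begin{aligned}p(\omega,z,w)&=(-1)^n\det\big(i\omega I-\mathcal H(z,w)\big)\\&=\det Q\,\det\!\big[(i\omega I-A-zB)Q^{-1}(-i\omega I-A^T-wB^T)+DR^{-1}D^T\big].\end{aligned}$$

It is monic of degree $2n$ in $\omega$. Put $\Phi=p/(1+\omega^2)^n$. By (S) and compactness,

$$c\le\Phi(\omega,z,\bar z)\le C,\qquad \omega\in\mathbb R,\ |z|\le1. \tag{6}$$

Definition 1 gives

$$p(\omega,tz,tw)=p(\omega,0,0)\det\big(I-tM_\omega(z,w)\big). \tag{7}$$

The next identity is the determinant form of the classical return difference equality [6].

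**Lemma 2.** *For real $\omega$, $\ |\det\Delta_c(i\omega)|^2=p\big(\omega,\hat\mu(i\omega),\overline{\hat\mu(i\omega)}\big)$.*

*Proof.* If $\Delta(i\omega)a=Db$, then $(x,u)=e^{i\omega t}(a,b)$ solves (1), and $V(x_t)$ is constant. By (2),

$$a^*Qa+b^*Rb=(b-\Gamma a)^*R\,(b-\Gamma a). \tag{8}$$

Where $\Delta$ is invertible, this says

$$R+D^T\Delta^{-*}Q\Delta^{-1}D=(I-\Gamma\Delta^{-1}D)^*R\,(I-\Gamma\Delta^{-1}D).$$

Take determinants and use $\det(I+XY)=\det(I+YX)$. The remaining frequencies follow by continuity. $\square$

Set $F(s)=\det\Delta_c(s)/(s+1)^n$. On the closed right half-plane this function is holomorphic, has no zeros and tends to $1$ at infinity. On the axis, $|F|^2=\Phi(\omega,\hat\mu,\bar{\hat\mu})$.

**Lemma 3.** *We have $\rho<1$ if and only if $p(\omega,z,w)\ne0$ for all real $\omega$ and all $|z|,|w|\le1$.*

*Proof.* Every pair with $|z|=|w|$ has the form $(t\eta,t\bar\eta)$ with $t\in\mathbb C$ and $|\eta|=1$. By (7), $\rho<1$ means that $p$ has no zero with $|z|=|w|\le1$.

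Assume this, and fix $\omega$ and $|w|=1$. The polynomials $z\mapsto p(\omega,tz,tw)$, $0\le t\le1$, have no zero on the unit circle. The number of their zeros in $\mathbb D$ is therefore constant, and it is $0$ at $t=0$. This excludes zeros with $|z|\le|w|\le1$. Exchange the roles of $z$ and $w$ for the other case. $\square$

*Proof of Theorem 2 a).*

*Step 1: the characteristic function.* Consider the Banach algebra of series $\sum_{k,l\ge0}a_{kl}(\omega)z^kw^l$ with $\sum\|a_{kl}\|_{\mathcal W}<\infty$, where each coefficient is a constant plus the transform of a function in $L^1(\mathbb R)$. Its characters are the evaluations on $(\mathbb R\cup\{\infty\})\times\overline{\mathbb D}^2$.

By Lemma 3, the elements $\Phi(\omega,tz,tw)$, $0\le t\le1$, form a continuous path of invertible elements. Its initial point is a positive function, so it is joined to $1$ by a segment of invertible elements. In a commutative Banach algebra, the invertible elements connected to $1$ are exponentials. Thus $\Phi=e^\Lambda$ for an element $\Lambda$ of the algebra.

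Since $\Phi=1$ at $\omega=\infty$, we may take $\Lambda=0$ there. Then all coefficients of $\Lambda$ are transforms of $L^1$ functions, and $\Lambda(\omega,z,\bar z)$ is real by (6) and continuity. Substituting $z=\hat\mu$ and $w=\bar{\hat\mu}$ shows that $\log|F|^2$ is the transform of a function $\ell$ with $\|\ell\|_{L^1(\mathbb R)}\le C$.

Let $\ell_+$ be the restriction of $\ell$ to $t>0$. The function $F\exp(-\hat\ell_+)$ has no zeros in the half-plane, has modulus one on the axis and tends to $1$ at infinity. By the maximum principle it equals $1$. Hence

$$\|F\|_{\mathcal W}+\|F^{-1}\|_{\mathcal W}\le C. \tag{9}$$

This step holds for every $r$.

*Step 2: the fundamental matrix.* Now let $r=1$, and put

$$N=\frac1{\det\Delta_c}\begin{pmatrix}\operatorname{adj}(\Delta)\,D\\ \det\Delta\end{pmatrix}.$$

By (9), $N$ has entries in $\mathcal W_+$ and $\|N\|_{\mathcal W}\le C$. We have $\mathcal GN=0$. Also $[-\Gamma,1]N=1$, because $\det\Delta_c=\det\Delta-\Gamma\operatorname{adj}(\Delta)D$. Therefore $N(s)$ spans the kernel of $\mathcal G(s)$, and (8) gives $N^*\Sigma N=R$ on the axis.

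Let the columns of $y^\circ$ be the optimal pairs for the initial data $\varphi(0)=e_j$ with zero history. The upper block of $y^\circ$ is $K$. Its transform $Y$ satisfies $\mathcal GY=I$, so

$$Y=Y_0+Nq,\qquad q=[-\Gamma,1](Y-Y_0)\in H^2 .$$

By optimality, the columns of $Y$ are $\Sigma$-orthogonal to every $H^2$ solution of $\mathcal G\hat y=0$. In particular $P_+(N^*\Sigma Y)=0$, where $P_+$ is restriction to $t>0$ in the time domain. Solving for $q$,

$$Y=Y_0-R^{-1}N\,P_+(N^*\Sigma Y_0).$$

Restriction does not increase the $L^1$ norm. Thus $\|y^\circ\|_{L^1}\le C$, and so $\gamma_4\le C$.

*Step 3: the kernels and the overshoot.* Let $\varphi(0)=0$ and $\hat y=Y_0\hat f_\varphi$. This pair differs from the optimal pair for $\varphi$ by a solution of the homogeneous equation. Polarization of $V$ and the orthogonality above give

$$\int_{-h}^0\Pi_1(\theta)\varphi(\theta)\,d\theta=\int_0^\infty y^\circ(t)^T\Sigma\,y(t)\,dt .$$

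The right side has norm at most $C\|y^\circ\|_{L^1}\|y\|_{L^\infty}\le C\|\varphi\|_{L^\infty}$. Hence $\gamma_1,\gamma_2\le C$.

Finally, the Cauchy formula gives

$$\|x^\circ(t)\|\le\big(\|K(t)\|+\gamma_4(\|B\|+\|D\|\gamma_2)\big)\|\varphi\|_h .$$

Since $\|K(t)\|\le C$ by Proposition 1, we obtain $\gamma_3\le C$. $\square$

## 4 Lower bounds for the optimal gains

We first show that a singularity inside $\mathbb D$ forces exponentially large Fourier norms on a discrete cube. We then realize the cube by delays, and finally find such a singularity in the optimal loop.

Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and let $T=\frac1m\sum\xi_j$. For a bounded function $f$ on $[-1,1]$, put

$$\|f\|_m=\sum_{S\subset\{1,\dots,m\}}\Big|\,\mathbb E\Big[f(T)\prod_{j\in S}\xi_j\Big]\Big| .$$

**Lemma 4.** *Suppose that $f$ agrees near $0$ with a function $\tilde f$ holomorphic on a connected open set $\Omega$, where $0\in\Omega\subset\mathbb D$.*

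*i) If $\Omega$ contains a circle from which $\tilde f$ does not extend holomorphically to the enclosed disc, then $\|f\|_m\ge e^{cm}$ for all large $m$.*

*ii) If $\sup_m\|f\|_m<\infty$, then $\tilde f$ is bounded on $\Omega$.*

*Proof.* Suppose that $\|f\|_m\le e^{o(m)}$ along a sequence of $m$, and let $\mathcal C\subset\Omega$ be compact. We construct polynomials $P_m$ which converge to $\tilde f$ uniformly on $\mathcal C$ along this sequence, with $|P_m|\le\|f\|_m$ on $\mathcal C$. This proves ii). It also proves i), because polynomials that converge uniformly on a circle converge inside it.

Define the normalized Krawtchouk polynomials by $\kappa_0=1$, $\kappa_1=t$ and

$$t\kappa_k=(1-k/m)\,\kappa_{k+1}+(k/m)\,\kappa_{k-1},\qquad 1\le k<m .$$

By induction, $\kappa_k(T)$ is the average of $\prod_{j\in S}\xi_j$ over all $|S|=k$. These variables are orthogonal, and $\mathbb E\,\kappa_k(T)^2=\binom mk^{-1}$. By symmetry,

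$$f(T)=\sum_{k=0}^ma_k\kappa_k(T),\qquad\sum_k|a_k|=\|f\|_m .$$

Let $0<\varepsilon\le1/4$, $d=\lfloor\varepsilon m\rfloor$ and $P_m=\sum_{k\le d}a_k\kappa_k$. The recurrence gives

$$|\kappa_k(t)|\le\Big(\frac{|t|+\sqrt\varepsilon}{1-\varepsilon}\Big)^k,\qquad t\in\mathbb C,\ k\le d. \tag{10}$$

Choose a connected open set $\Omega'$, relatively compact in $\Omega$, which contains $\mathcal C$ and $0$. For small $\varepsilon$, (10) yields $|P_m|\le\|f\|_m$ on $\Omega'$.

Next choose $r_0>0$ such that $\Omega'$ contains $\{|t|\le2r_0\}$ and $f=\tilde f$ on $[-2r_0,2r_0]$. Let $q$ be the Taylor polynomial of $\tilde f$ of degree $d$. By Cauchy's estimates, $C(|t|/r_0)^{d+1}$ bounds $|\tilde f-q|$ for complex $|t|\le r_0$. Since $f$ is bounded, it also bounds $|f-q|$ on all of $[-1,1]$.

Khintchine's inequality gives $\mathbb E\,T^{2k}\le(k/m)^k$. Hence, for large $m$,

$$\big(\mathbb E\,|(f-q)(T)|^2\big)^{1/2}\le C\,(2\varepsilon/r_0^2)^{(d+1)/2}.$$

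The polynomial $P_m-q$ is the orthogonal projection of $f-q$ onto degrees at most $d$. For $|t|\le\sqrt\varepsilon$, (10) gives

$$\sum_{k\le d}\binom mk|\kappa_k(t)|^2\le(1+9\varepsilon)^m\le e^{9\varepsilon m}.$$

Fix $\varepsilon$ so small that also $2e^9\varepsilon<r_0^2$. The Cauchy–Schwarz inequality and the bound on $\tilde f-q$ now give

$$|P_m(t)-\tilde f(t)|\le C\,(2e^9\varepsilon/r_0^2)^{\varepsilon m/2},\qquad|t|\le\sqrt\varepsilon .$$

Thus $P_m-\tilde f$ is exponentially small on a fixed disc, and at most $e^{o(m)}$ on $\Omega'$. By the two-constants theorem it tends to zero uniformly on $\mathcal C$. $\square$

**Lemma 5.** *Let $\Psi(\omega,z)$ be bounded and continuous on $\mathbb R\times\overline{\mathbb D}$, and uniformly Lipschitz in $\omega$. Suppose that $\Psi(\omega_0,\cdot)$ is real analytic near $\overline{\mathbb D}$. Fix $|\eta|=1$ and put $f(t)=\Psi(\omega_0,t\eta)$. There is $C_0>0$ such that, with $h_m=e^{C_0m}$, every $m$ admits a uniform distribution $\nu$ on $m$ points of $[-h_m,0]$ for which*

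$$\|\psi\|_{\mathcal W}\ge\|f\|_m-C-h_m\sup_\omega\big|\psi(i\omega)-\Psi(\omega,\hat\nu(i\omega))\big|\qquad\text{for all }\psi\in\mathcal W. \tag{11}$$

*Proof.* On the torus $|\xi_1|=\dots=|\xi_m|=1$, expand

$$\Psi\Big(\omega_0,\frac1m\sum\xi_j\Big)=\sum_{k\in\mathbb Z^m}c_k\xi^k .$$

Restricting to $\xi_j=\pm\eta$ shows that $\sum|c_k|\ge\|f\|_m$.

Write $\Psi(\omega_0,z)=\tilde\Psi(z,\bar z)$, with $\tilde\Psi$ holomorphic near $\{(z,\bar z):|z|\le1\}$. For some $a>0$ independent of $m$, the function $\tilde\Psi(\frac1m\sum\xi_j,\frac1m\sum\xi_j^{-1})$ is holomorphic and bounded by $C$ on $e^{-2a}\le|\xi_j|\le e^{2a}$. Hence $|c_k|\le Ce^{-2a|k|}$, where $|k|=\sum|k_j|$. For a large fixed integer $l$,

$$\sum_{|k|>lm}|c_k|\le Ce^{-alm}\Big(\sum_{j\in\mathbb Z}e^{-a|j|}\Big)^m\le C. \tag{12}$$

The set $\mathcal J=\{k:|k|\le lm\}$ has cardinality $N_m\le e^{lm}\big(\sum_je^{-|j|}\big)^m\le e^{(l+1)m}$.

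Choose a vector $\mathbf n$ uniformly in $\{1,\dots,N_m^2\}^m$. For $k\ne k'$, the probability that $k\cdot\mathbf n=k'\cdot\mathbf n$ is at most $N_m^{-2}$. So we can fix $\mathbf n$ such that $k\mapsto k\cdot\mathbf n$ is injective on $\mathcal J$. Put $\tau=N_m^2$, and let $\nu$ be uniform on the points $-\tau\mathbf n_j$. We take $C_0=4(l+1)$.

Let $\phi(\omega)=(1-\cos\omega)/(\pi\omega^2)$ be the Fejér kernel. Choose $|\lambda_k|=1$ with $\lambda_kc_k=|c_k|$, and set

$$\Lambda(\omega)=\tau\,\phi\big(\tau(\omega-\omega_0)\big)\sum_{k\in\mathcal J}\lambda_ke^{i\omega\tau k\cdot\mathbf n}.$$

Then $\|\Lambda\|_{L^1}\le N_m\le h_m$, and

$$\int e^{-i\omega t}\Lambda(\omega)\,d\omega=\sum_{k\in\mathcal J}\lambda_k\,e^{i\omega_0(\tau k\cdot\mathbf n-t)}\big(1-|k\cdot\mathbf n-t/\tau|\big)_+ .$$

This has modulus at most one, so $|\int\psi\Lambda|\le\|\psi\|_{\mathcal W}$. It equals $\lambda_k$ at $t=\tau k\cdot\mathbf n$ for $k\in\mathcal J$. With (12), we get

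$$\Big|\int\Psi(\omega_0,\hat\nu(i\omega))\,\Lambda(\omega)\,d\omega\Big|\ge\|f\|_m-C .$$

Finally, $|\Psi(\omega,z)-\Psi(\omega_0,z)|\le C|\omega-\omega_0|^{1/2}$. Replacing $\omega_0$ by $\omega$ in the first argument therefore changes the integral by at most $CN_m\tau^{-1/2}=C$. This proves (11). $\square$

Lemma 2 determines only the modulus of $F$ on the axis, and $p$ itself has no singularities. We shall split each delay into two, so that $|F|^2$ just to the right of the axis becomes a geometric mean of $\Phi$. The next lemma shows that this mean is singular near a zero of $p$. Angle brackets denote the average over $|\xi|=1$.

**Lemma 6.** *Let $\rho>1$. There are $\omega_0\in\mathbb R$, $|\eta|=1$ and $\varepsilon\in(0,1)$ such that, with $\zeta(\xi)=1-\varepsilon+\varepsilon\xi$, the function*

$$f(t)=\exp\big\langle\log p(\omega_0,\,t\eta\zeta,\,t\bar\eta\bar\zeta)\big\rangle,\qquad-1\le t\le1,$$

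*satisfies the hypothesis of Lemma 4 i).*

*Proof.* Choose $\omega_0$ and $\eta$ such that $M_{\omega_0}(\eta,\bar\eta)$ has an eigenvalue of modulus greater than one. This persists under small changes of $\omega_0$ and $\eta$. We omit $\omega_0$ from the notation.

The pencil $M(z,w)$ is linear. Except at finitely many values of $z/w$, its distinct eigenvalues $\lambda_j(z,w)$ are locally holomorphic and homogeneous of degree one, with constant multiplicities $d_j$ [20, Ch. II, §1]. Moving $\eta$, we may assume this near $(\eta,\bar\eta)$. Write $\lambda_j^0=\lambda_j(\eta,\bar\eta)$, with $|\lambda_1^0|>1$.

Neither partial derivative of $\lambda_1$ vanishes identically. Indeed, if $\partial_w\lambda_1\equiv0$, then $\lambda_1=z/z_0$ with $0<|z_0|<1$. Taking $t=z_0/z$ in (7) gives $p(z_0,\cdot)\equiv0$, which contradicts $p(z_0,\bar z_0)>0$. The other derivative is treated in the same way.

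Both derivatives are holomorphic functions of $z/w$. After moving $\eta$ again, the numbers

$$a=\eta\,\partial_z\lambda_1(\eta,\bar\eta),\qquad b=\bar\eta\,\partial_w\lambda_1(\eta,\bar\eta)$$

are therefore nonzero. Put $\lambda_j^\varepsilon(\xi)=\lambda_j(\eta\zeta,\bar\eta\bar\zeta)$. Then $|\lambda_j^\varepsilon-\lambda_j^0|\le C\varepsilon$, and by homogeneity

$$\lambda_1^\varepsilon=(1-\varepsilon)\lambda_1^0+\varepsilon(a\xi+b\bar\xi)+O(\varepsilon^2). \tag{13}$$

Using the principal logarithm, define

$$E_j(v)=(v-\lambda_j^0)\exp\Big\langle\log\frac{v-\lambda_j^\varepsilon}{v-\lambda_j^0}\Big\rangle .$$

This function is holomorphic and has no zeros for $|v-\lambda_j^0|>C\varepsilon$, and $E_j(v)\sim v$ at infinity. By (7), for $t$ near $0$,

$$f(t)=p(0,0)\prod_j\big(tE_j(1/t)\big)^{d_j}.$$

The right side continues $f$ to the set $\Omega$ of those $t\in\mathbb D$ for which $1/t$ lies outside all the discs $|v-\lambda_j^0|\le C\varepsilon$. For small $\varepsilon$ these discs are disjoint and $\Omega$ is connected.

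Fix a closed disc $\mathcal D\subset\{|v|>1\}$ centred at $\lambda_1^0$ and containing no other $\lambda_j^0$. For small $\varepsilon$, the circle $\{t:1/t\in\partial\mathcal D\}$ lies in $\Omega$. Suppose that $f$ extends holomorphically inside this circle for a sequence $\varepsilon\to0$.

The other factors have no zeros on $\mathcal D$, so $E_1^{d_1}$ extends to an entire function. It is then a polynomial of degree $d_1$. The same is true of

$$y\mapsto\varepsilon^{-d_1}E_1\big((1-\varepsilon)\lambda_1^0+\varepsilon y\big)^{d_1}.$$

By (13), these polynomials converge locally uniformly for large $|y|$ to $e(y)^{d_1}$, where

$$e(y)=\exp\big\langle\log(y-a\xi-b\bar\xi)\big\rangle=\tfrac12\big(y+\sqrt{y^2-4ab}\,\big).$$

The last equality follows from $y-a\xi-b\bar\xi=e\,(1-a\xi/e)(1-b\bar\xi/e)$, where $e+ab/e=y$. Thus $e^{d_1}$ is a polynomial in $y$.

But $e^{d_1}+(ab/e)^{d_1}$ is also a polynomial in $y$. The difference $(ab/e)^{d_1}$ is nonzero and tends to zero at infinity, which is impossible. Hence every sufficiently small $\varepsilon$ has the required property. $\square$

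**Lemma 7.** *The function $\chi(s)=\det\Delta_c(s)/(s+1)^{2n}$ belongs to $\mathcal W_+$, and $\|\chi\|_{\mathcal W}\le C(1+\gamma_j)^n$ for $j=1,\dots,4$.*

*Proof.* Let $\beta=\|D\hat\Gamma_1/(s+1)\|_{\mathcal W}$. Since $\|\Gamma_0\|\le C$, the matrix $\Delta_c/(s+1)^2$ has norm at most $C(1+\beta)$ in $\mathcal W_+$. So $\|\chi\|_{\mathcal W}\le C(1+\beta)^n$. As $\beta\le C\gamma_2\le C\gamma_1$, this settles $j=1,2$.

For $j=3$, extend $\Gamma_1$ by zero and put $\Xi(\theta)=\int_{-\infty}^\theta e^{\vartheta-\theta}D\Gamma_1(\vartheta)\,d\vartheta$. The Laplace transform of the closed-loop equation at $s=1$ reads

$$\Delta_c(1)\,\hat x^\circ(1)=\varphi(0)+\hat f_\varphi(1)+\int_{-h}^0\Xi(\theta)\varphi(\theta)\,d\theta .$$

Proposition 1 gives $\|\Delta_c(1)\|\le C$, and $\|\Xi(\theta)\|\le Ce^{-\theta}$ for $\theta\ge0$. Taking the supremum over $\|\varphi\|_h\le1$, we obtain $\|\Xi\|_{L^1(\mathbb R)}\le C(1+\gamma_3)$. Now

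$$\int_{\mathbb R}\Xi(\theta)e^{i\omega\theta}d\theta=\frac{D\hat\Gamma_1(i\omega)}{1-i\omega},\qquad\Big\|\frac{1-s}{1+s}\Big\|_{\mathcal W}=3 .$$

Hence $\beta\le C(1+\gamma_3)$.

For $j=4$, Lemma 2 gives

$$\chi(i\omega)=\frac{p(\omega,\hat\mu,\bar{\hat\mu})}{(1+i\omega)^{2n}}\ \overline{\det\hat K(i\omega)} .$$

The two factors have norms at most $C$ and $C\gamma_4^n$. $\square$

*Proof of Theorem 2 b).* Put $L(\omega,z)=\log\Phi(\omega,z,\bar z)$. By (6) and the form of $p$, this function is bounded and Lipschitz on $\mathbb R\times\overline{\mathbb D}$. Its Lipschitz constant in $z$ is at most $C/(1+|\omega|)$.

Take $\omega_0,\eta,\varepsilon,\zeta$ from Lemma 6, and let

$$\Psi(\omega,z)=(1+\omega^2)^{-n}\exp\langle L(\omega,z\zeta)\rangle .$$

Lemma 5 applies. Its function $f$ is a positive multiple of the one in Lemma 6, so $\|f\|_m\ge e^{cm}$ for large $m$. With $\nu$ and $h_m$ from Lemma 5, define

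$$H=h_m^4,\qquad\sigma=h_m^{-3},\qquad\mu=\nu*\big((1-\varepsilon)\delta_0+\varepsilon\delta_{-H}\big).$$

Then $\hat\mu(i\omega)=\hat\nu(i\omega)\,\zeta(e^{-i\omega H})$.

The function $\log|F|^2$ is bounded and harmonic in the right half-plane. By Lemma 2 and the Poisson formula,

$$\log|F(\sigma+i\omega)|^2=\int\frac{\sigma}{\pi(\sigma^2+y^2)}\,L\Big(\omega+y,\ \hat\nu(i\omega+iy)\,\zeta\big(e^{-i(\omega+y)H}\big)\Big)\,dy .$$

Replace $\omega+y$ by $\omega$ in the first argument of $L$ and in $\hat\nu$. This changes $L$ by at most $C\min(1,h_m|y|)\le C(h_m|y|)^{1/2}$. It therefore changes the integral by at most $C(h_m\sigma)^{1/2}=C/h_m$.

What remains is the Poisson integral of a bounded function of period $2\pi/H$. It differs from the mean of that function by at most $Ce^{-\sigma H}\le C/h_m$. Since $\chi=F/(s+1)^n$, we conclude that

$$\sup_\omega\Big|\,|\chi(\sigma+i\omega)|^2-\Psi(\omega,\hat\nu(i\omega))\Big|\le C/h_m. \tag{14}$$

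By (4) and (11), for large $m$,

$$\|\chi\|_{\mathcal W}^2\ge\big\|\,|\chi(\sigma+\cdot)|^2\big\|_{\mathcal W}\ge\|f\|_m-C\ge e^{cm}.$$

Lemma 7 gives $\gamma_j\ge e^{cm}$ for all four quantities, with a smaller $c$.

To obtain a continuous density, convolve $\mu$ with a continuous probability density supported in $[-1/h_m,0]$. This changes $\hat\mu(i\omega)$ by at most $|\omega|/h_m$, and hence $L(\omega,\hat\mu(i\omega))$ by at most $C/h_m$. So (14) and its consequences still hold.

Both distributions are supported in $[-3h_m^4,0]$. Given a large $h$, choose the largest $m$ with $3h_m^4\le h$. This gives the lower bound $h^\alpha$. The upper bound is in Proposition 1. $\square$

*Proof of Theorem 2 c).* Choose $\omega_0,\eta$ at which the maximum $\rho=1$ is attained. By (7), $f(t)=1/p(\omega_0,t\eta,t\bar\eta)$ is holomorphic in $\mathbb D$ and has a pole on its boundary. By Lemma 4 ii), $\|f\|_m$ is unbounded.

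Apply Lemma 5 to $\Psi=1/p(\omega,z,\bar z)$, and take $\mu=\nu$. Lemma 2 gives $\Psi(\omega,\hat\nu)=|\det\hat K|^2$. Hence $C\gamma_4^{2n}\ge\|f\|_m-C$. $\square$

For tracking, both directions hold with any number of inputs. Given a reference $x_d\in L^2(\mathbb R)$, minimize the integral over $\mathbb R$ of $(x-x_d)^TQ(x-x_d)+u^TRu$ among the square integrable solutions of (1) on the whole line. Minimization at each frequency shows that the error $x_d-x$ is obtained from $x_d$ by the multiplier

$$\mathcal S=Q^{-1}\Delta^*\big(\Delta Q^{-1}\Delta^*+DR^{-1}D^T\big)^{-1}\Delta .$$

Its peak-to-peak gain is $\|\mathcal S\|_{\mathcal W}$, up to a factor depending on $n$.

**Corollary 1.** *Assume (S), with $r$ arbitrary. If $\rho<1$, then $\|\mathcal S\|_{\mathcal W}\le C$ for all $h$ and $\mu$. If $\rho>1$, then $\sup_{\mu\in\mathcal P_h}\|\mathcal S\|_{\mathcal W}\ge h^c$ for all large $h$.*

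*Proof.* Each entry of $\mathcal S$ is a polynomial in $\omega,\hat\mu,\bar{\hat\mu}$, of degree at most $2n$ in $\omega$, divided by $p=(1+\omega^2)^n|F|^2$. The first claim follows from (9).

For the second, $\det\mathcal S=\Psi(\omega,\hat\mu)$, where

$$\Psi(\omega,z)=\frac{|\det(i\omega I-A-zB)|^2}{p(\omega,z,\bar z)} .$$

In the proof of Lemma 6, choose $\omega_0$ so that $i\omega_0$ is not an eigenvalue of $A$. The function $f(t)=\Psi(\omega_0,t\eta)$ is rational in the real variable $t$, and its denominator vanishes at $t=1/\lambda_1^0\in\mathbb D$.

Its numerator can vanish there only if $\eta/\lambda_1^0$ or $\bar\eta/\lambda_1^0$ belongs to a fixed finite set. We showed that $z/\lambda_1$ and $w/\lambda_1$ are nonconstant, so a small change of $\eta$ excludes this. Then $f$ has a pole in $\mathbb D$. Lemmas 4 and 5 give $\|\det\mathcal S\|_{\mathcal W}\ge e^{cm}$ for $\mu=\nu\in\mathcal P_{h_m}$. $\square$

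One may also give up exact optimality. Call a matrix function $y\in L^1\cap L^2(0,\infty)$ with $\mathcal G\hat y=I$ a *response*. Its columns are state-control pairs for the data $\varphi(0)=e_j$ with zero history. Its *loss* is their total cost minus the optimal value $\operatorname{tr}\Pi_0$. Put

$$\Theta(\delta)=\sup_{h,\ \mu\in\mathcal P_h}\ \inf\big\{\|y\|_{L^1}:\ y\text{ is a response with loss at most }\delta\big\}.$$

**Corollary 2.** *Assume (S), with $r$ arbitrary. For small $\delta>0$ we have $\Theta(\delta)\le\delta^{-C}$. If $\rho>1$, then also $\Theta(\delta)\ge\delta^{-c}$.*

*Proof.* Let $y^\circ$ be the optimal response. By orthogonality, the loss of $y$ is comparable to $\|y-y^\circ\|_{L^2}^2$.

Let $\mathcal T$ and $\mathcal Z$ be the convolutions on $(0,\infty)$ with transforms $\mathcal G/(s+1)$ and $Z$. The operators $\mathcal T,\mathcal T^*,\mathcal Z$ have norms at most $C$ on $L^1$ and $L^2$, and $\mathcal T\mathcal Z=I$. Hence $\mathcal A=\mathcal T\Sigma^{-1}\mathcal T^*$ satisfies $cI\le\mathcal A\le C_1I$ on $L^2$, with $C_1$ independent of $\mu$.

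Responses solve $\mathcal Ty=g$, where $g(t)=e^{-t}I$, and $y^\circ=\Sigma^{-1}\mathcal T^*\mathcal A^{-1}g$. Replacing $\mathcal A^{-1}$ by $C_1^{-1}\sum_{j<k}(I-\mathcal A/C_1)^j$ gives $y_k$ with

$$\|y_k\|_{L^1}\le C^k,\qquad\|y_k-y^\circ\|_{L^2}\le Ce^{-ck}.$$

The function $y_k+\mathcal Z(g-\mathcal Ty_k)$ is a response and obeys bounds of the same form. Taking $k$ of order $\log(1/\delta)$ proves the upper bound.

For the lower bound, take $h=\delta^{-1/2}$ and $\mu\in\mathcal P_h$ with $\gamma_4\ge h^c$. For any response with loss at most $\delta$, the Cauchy–Schwarz inequality on $[0,h^2]$ and (3) give

$$h^c\le\|y\|_{L^1}+h\,\|y-y^\circ\|_{L^2}+\int_{h^2}^\infty\|K\|\le\|y\|_{L^1}+C.\qquad\square$$

## 5 Numerical example

Let $n=r=1$ and $B,D\ne0$, so that (S) holds. Put $\lambda=\sqrt{A^2+D^2Q/R}$. The two roots of $t\mapsto p(\omega,t\eta,t\bar\eta)$ are complex conjugates with product $(\omega^2+\lambda^2)/B^2$. Therefore

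$$\rho=|B|/\lambda .$$

Here $-\lambda$ is the closed-loop pole of the regulator designed with the delayed term omitted. The peak-to-peak gain of the optimal loop is thus uniformly bounded exactly when this pole dominates the delayed term.

For the temperature process in [11], $A=-0.046502$ and $B=0.044844$. Hence $\rho<0.965$ for every choice of weights. With these coefficients and fixed weights, the four gains stay bounded however the recirculation time is distributed.

Above the threshold the growth rate can be bounded explicitly. Take $\Psi=1/p$, $\omega_0=0$ and $\eta=i$ in Lemma 5. Then

$$f(t)=\frac1{\lambda^2+B^2t^2}=\frac1\lambda\int_0^\infty e^{-\lambda s}\cos(Bts)\,ds,\qquad\gamma_4^2\ge\|f\|_m-C .$$

For independent signs, $\mathbb E\big[e^{\mp imyT}\prod_j(1+i\xi_j)\big]=(\cos y\pm\sin y)^m$. Both expressions are nonnegative for even $m$, so

$$\|f\|_m\ge\Big|\mathbb E\Big[f(T)\prod_j(1+i\xi_j)\Big]\Big|\ge\frac{m}{2\lambda|B|}\int_0^\infty\big[e^{-y/\rho}(\cos y+\sin y)\big]^m\,dy .$$

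By Laplace's method, for $\rho>1$ and even $m$, suitable $m$ equally weighted delays give $\gamma_4\ge e^{(\kappa/2-o(1))m}$, where

$$\kappa=\frac12\log\frac{2\rho^2}{1+\rho^2}-\frac1\rho\Big(\frac\pi4-\arctan\frac1\rho\Big)>0 .$$

For $A=0$, $B=4$ and $D=Q=R=1$, we have $\rho=4$ and $\kappa\approx0.181$. For the same plant, the proportional law $u=-5x$ has peak-to-peak gain at most $1$ for every delay distribution.

## 6 Conclusions

For the plants (1) under assumption (S), the optimal cost is bounded uniformly in the delay distribution, but the peaks of the optimal loop need not be. With one input, the peak-to-peak gain is uniformly bounded exactly when $\rho<1$. For $\rho>1$ and any number of inputs, the feedback kernel, the overshoot and the peak-to-peak gain have worst-case power growth in $h$. A loss $\delta$ in the cost restores a delay-independent peak gain, polynomial in $1/\delta$.

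With several inputs we have shown only that $\rho<1$ is necessary for a uniform bound on $\gamma_4$. The exact growth exponent, and the behaviour of $\gamma_1,\gamma_2,\gamma_3$ at $\rho=1$, are not determined here.
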